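# Near-Shortest Paths from Few Subgoals: Subdivided Grids Beat Every Lattice

Claude

*Autonomous unpublished manuscript*

## Abstract

Grid-based planners for goal-conditioned reinforcement learning guarantee a route along any path with $\ell_\infty$ clearance $\epsilon$, at the price of a factor $\sqrt K$ in length in a $K$-dimensional goal space. We ask how many subgoals are needed to remove this factor. Known roadmap guarantees use $(\Theta(\sqrt K/\eta))^K$ subgoals per cube of side $\epsilon$ to reach a factor $1+\eta$. We show that the optimum in high dimension is $(\Theta(1/\sqrt\eta))^K$, attained by placing subgoals along long edges of a coarse grid. A variant achieves a constant factor with no more subgoals than the original grid. In contrast, every lattice that achieves a constant factor $S$ needs $K^{(1/(2S^2)-o(1))K}$ subgoals per cube, and random subgoals need $(\Omega(\sqrt K/S))^K$.

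## 1. Introduction

Graph-based reinforcement learning (RL) reaches a distant goal by following a shortest path through a graph of subgoals (Eysenbach et al., 2019; Lee et al., 2022). BEAG (Yoon et al., 2024) places these subgoals on a grid, before any of them has been visited. Its analysis measures clearance in the $\ell_\infty$ norm and length in the Euclidean norm. If a path of length $l$ has clearance $\epsilon$, then the grid of interval $\epsilon$ contains a nearby route of length at most $\sqrt K\,l+2\epsilon\sqrt K$.

Yoon et al. point out a trade-off: a finer grid gives more precise paths, but each halving of the interval multiplies the number of subgoals by $2^K$. They also find experimentally that a grid needs fewer subgoals than a random graph. This raises a question: *is the grid the right place for the subgoals, and how many does a short route really require?*

In high dimension the grid is far from optimal. To keep the length factor bounded, it must be halved $\Omega(\log K)$ times, which creates $K^{\Omega(K)}$ subgoals per original cell. Yet a fixed set of $2^{O(K)}$ fine grid points per cell already serves every path almost optimally.

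Our main contributions are as follows:

- We construct a subgoal set with length factor $1+\eta$ and at most $(C/\sqrt\eta)^{K+1}$ subgoals per cell. For large $K$ we prove a matching lower bound for arbitrary sets.
- We show that a bounded length factor costs, to exponential order, no more subgoals than the mere existence of a route.
- We prove superexponential lower bounds for all lattices and for random subgoals. The lattice exponent is sharp as $S^2$ decreases to any positive integer.

Throughout, $c$ and $C$ denote positive absolute constants whose values may change.

| Subgoal set | Length factor | Subgoals per $\epsilon$-cube |
|---|---|---|
| Grid of interval $\epsilon$ (Yoon et al., 2024) | $\sqrt K$ | $1$ |
| Euclidean covers (Section 2) | $1+\eta$ | $(\Theta(\sqrt K/\eta))^K$ |
| Random (Proposition 6.2) | $S$ | at least $(c\sqrt K/S)^K$ |
| Any lattice (Theorem 6.1) | $S$ | at least $K^{(1/(2S^2)-o(1))K}$ |
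| **Subdivided grid (Theorem 5.1)** | $1+\eta$ | $(\Theta(1/\sqrt\eta))^K$ for large $K$, optimal |
| **Sparse variant (Theorem 5.2)** | $O(\beta^{-2})$ | at most $((1+\beta)/2)^K$ |

## 2. Related works

**Finite guarantees for roadmaps** Janson et al. (2018) bound the path length of deterministic roadmaps by their Euclidean dispersion. Tsao et al. (2020) obtain a factor $1+\eta$ from any set with Euclidean covering radius about $\eta\epsilon$. Dayan et al. (2021) and Panasoff & Solovey (2025) reduce the number of samples with the staggered grid and the lattice $A_K^*$.

These results assume only Euclidean clearance, so they apply here. To our knowledge they give the best previous sample bounds for a factor $1+\eta$ in our setting. By volume, any such cover has at least $(c\sqrt K/\eta)^K$ points per $\epsilon$-cube. Under Euclidean clearance, a factor $(c\sqrt K)^K$ is necessary (Tsao et al., 2020). We show that it disappears under $\ell_\infty$ clearance, and that no sharper analysis of a lattice could remove it as $\eta\to0$. For planar grids, sharp length factors are given by Bailey et al. (2021).

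**Sources of our techniques** Subdividing edges is a classical way to approximate shortest paths among known obstacles (Papadimitriou, 1985). The angular resolution $\sqrt\eta$ is familiar from Steiner spanners (Le & Solomon, 2019), and keeping a small part of a fine grid is the idea behind sparse grids (Bungartz & Griebel, 2004).

Our upper bound combines adaptive dyadic partitions (Birman & Solomyak, 1967) with a taut string (Davies & Kovac, 2001). The general lower bound selects a scale of slow ball growth, as in region growing (Leighton & Rao, 1999). The lattice bound uses the densest sublattices of Grayson (1984) and the reverse Minkowski theorem of Regev & Stephens-Davidowitz (2024).

## 3. Preliminaries

**Problem formulation** We write $|\cdot|$ for the Euclidean norm and $B(x,r)$ for a closed Euclidean ball. A *path* is a rectifiable curve $f$ in $\mathbb R^K$, and $l$ denotes its length. Following Yoon et al. (2024), its $\epsilon$-cover is
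$$\mathcal C(f,\epsilon)=\bigcup_t\{g:\|g-f(t)\|_\infty\le\epsilon\}.$$
The cover is assumed to be free of obstacles, and nothing is assumed outside it. A *subgoal set* is a locally finite set $\mathcal V\subset\mathbb R^K$, chosen without knowledge of $f$.

**Definition 3.1.** A *route* for $f$ is a polygonal path in $\mathcal C(f,\epsilon)$ that has the same endpoints as $f$ and whose other vertices lie in $\mathcal V$. The set $\mathcal V$ has *stretch* $S$ if there is $A<\infty$ such that every path has a route of length at most $Sl+A$.

**Definition 3.2.** The *density* of $\mathcal V$ is its average number of points per $\epsilon$-cube:
$$N(\mathcal V)=\limsup_{R\to\infty}\ \Big(\frac{\epsilon}{2R}\Big)^K\,\#\big(\mathcal V\cap[-R,R]^K\big).$$

Our lower bounds on stretch allow any $A$ and edges of any length. Our upper bounds have $A=O(\epsilon\sqrt K)$, as in BEAG, and edges of $\ell_\infty$ length at most $2\epsilon$.

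## 4. Proposed method: the subdivided grid

**Why grids lose** Suppose that two coordinates of a path zigzag quickly while all the others drift slowly. A long edge between two grid points follows the drift well. However, the zigzag forces the route to turn many times along that edge, and it can turn only at a subgoal. We therefore add subgoals along long edges.

**Construction** Given $\eta\in(0,1]$, let $T$ be the smallest power of two with $T\ge\sqrt{K/\eta}$. Define
$$\mathcal V_\eta=\frac{\epsilon}{32}\Big\{p+\frac{j}{4T}\,z\ :\ p,z\in\mathbb Z^K,\ \|z\|_1\le2080\,T\sqrt K,\ j\in\{0,\dots,4T-1\}\Big\}.\tag{1}$$
The $\ell_1$ budget is $O(1/\sqrt\eta)$ per coordinate, so there are only exponentially many directions $z$. All edges are cut into the same number of pieces. As a result, one coordinate can change its velocity while the others continue undisturbed.

**Relation to grid refinement** The set $\mathcal V_\eta$ contains $\epsilon\mathbb Z^K$ and is contained in the grid obtained from it by $\frac12\log_2(K/\eta)+O(1)$ halvings. Since $2\mathcal V_\eta\subset\mathcal V_\eta$, halving $\epsilon$ only adds subgoals. The sets can thus be searched from coarse to fine when the clearance is unknown.

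## 5. Theoretical analysis

All proofs are given in Appendix A. Our main result determines the optimal density up to the constant in the base.

**Theorem 5.1.** *Let $\eta\in(0,1]$.*

*(i) For every $K\ge1$, we have $N(\mathcal V_\eta)\le(C/\sqrt\eta)^{K+1}$. Every path has a route in $\mathcal V_\eta$ of length at most $(1+\eta)l+\epsilon\sqrt K$, whose edges have $\ell_\infty$ length at most $\epsilon$.*

*(ii) If $K\ge\exp(C\log^2(2/\eta))$, then every subgoal set of stretch $1+\eta$ has density at least $(c/\sqrt\eta)^K$.*

By (i), it suffices to connect points at $\ell_\infty$ distance at most $\epsilon$, delete the blocked edges, and run a shortest path algorithm. For fixed $\eta$, an additive term of order $\epsilon\sqrt K$ is unavoidable at this density (Remark A.4).

If a larger constant stretch is acceptable, even the base of the exponential can be made optimal.

**Theorem 5.2.** *Let $K\ge2$.*

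*(i) For every $\beta\in(0,1]$, there is a subgoal set of density at most $((1+\beta)/2)^K$ and stretch $C\beta^{-2}$.*

*(ii) Every subgoal set in which all paths have routes has density at least $2^{-K}/30$.*

With $\beta=1$, the factor $\sqrt K$ becomes an absolute constant, using no more subgoals than the grid of interval $\epsilon$.

## 6. Comparative results

We compare these bounds with the two designs tested by Yoon et al. (2024).

**Grids and other lattices** The next theorem covers the cubic grid, the staggered grid and $A_K^*$, at any scale and in any orientation.

**Theorem 6.1.** *(i) Fix $S\ge1$. As $K\to\infty$, every lattice of stretch $S$ has density at least $K^{(1/(2S^2)-o(1))K}$.*

*(ii) For every integer $m\ge1$ and $\eta\in(0,1]$, the cubic grid of density $(4m^3/\eta^2)^K K^{K/(2m)}$ has stretch $\sqrt m+\eta$.*

The two exponents agree as $S$ decreases to $\sqrt m$. In this sense the cubic grid is an optimal lattice, although it is superexponentially denser than an optimal set.

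**Random graphs** Random subgoals already fail on a single short path.

**Proposition 6.2.** *For $K\ge2$ there is a path of length $l=\Theta(\epsilon\sqrt K)$ with the following property. For every $S\ge1$, a Poisson process with at most $(c\sqrt K/S)^K$ expected points per $\epsilon$-cube contains a route of length at most $Sl+2\epsilon\sqrt K$ with probability at most $2^{-K}$.*

## 7. Conclusion

Under $\ell_\infty$ clearance, near-shortest routes require only exponentially many subgoals per cell, and in high dimension the optimal base is of order $1/\sqrt\eta$. The superexponential cost of grids and random graphs comes from where they place their subgoals.

**Limitation** Our constants are large, so the separation is asymptotic in $K$, and we claim no benefit for goal spaces of dimension two or three. The analysis is geometric and does not model the learned policy. The lower bounds concern sets fixed in advance on all of $\mathbb R^K$, and do not cover sets adapted to observed failures. The optimal density remains open when $\eta$ is too small relative to $K$ for Theorem 5.1(ii) to apply.

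## A. Proofs of Theorems

By scaling, we take $\epsilon=1$. We use two standard facts.

- A ball of radius $a\sqrt K$ in $\mathbb R^K$ has volume at most $(5a)^K$.
- On an arc of length $s$, at most $(s/a)^2$ coordinates have total variation exceeding $a$. Indeed, by Minkowski's inequality the vector of total variations has Euclidean norm at most $s$. We call this the *variation bound*.

### A.1. The upper bound

Set $\rho=1/8$ and $\delta=1/32$. For a real function $\psi$, let $E(\psi)=\int(\psi')^2$ be its energy, and let $E_J(\psi)$ be its energy on an interval $J$. Let $\operatorname{dev}_J(\psi)$ be the largest vertical distance between $\psi$ and its chord over $J$.

Let $L$ be a multiple of $T$, and let $\varphi:[0,L]\to\mathbb R$ be 1-Lipschitz. Starting from the intervals $[kT,(k+1)T]$, recursively bisect every interval $J$ with $\operatorname{dev}_J(\varphi)>\rho$. This terminates because $\operatorname{dev}_J(\varphi)\le|J|$. We call the final intervals *leaves* and their endpoints *knots*.

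**Lemma A.1.** *There is a continuous function $g$, affine on each leaf and with values in $\delta\mathbb Z$ at the knots, such that $|g-\varphi|\le1/3$ and $E(g)\le E(\varphi)+\delta^2L/T^2$.*

*Proof.* We first pull $\varphi$ taut, and then show that the energy saved pays for rounding on all short leaves.

Let $h$ minimize $E$ among continuous functions that are affine on leaves and within $\rho$ of $\varphi$ at the knots. For a knot $t$, put $\Delta_t=h'(t+)-h'(t-)$, with $h'=0$ outside $[0,L]$. Let $D=\sum_t|\Delta_t|$. For every Lipschitz $\psi$, summation by parts gives
$$E(\psi)=E(h)+E(\psi-h)-2\sum_t\Delta_t\,(\psi-h)(t).\tag{2}$$
By minimality, $h(t)=\varphi(t)+\rho\operatorname{sign}\Delta_t$ whenever $\Delta_t\ne0$. Hence
$$E(\varphi)=E(h)+E(\varphi-h)+2\rho D.\tag{3}$$

Obtain $g$ by rounding $h$ at each knot to a nearest multiple of $\delta$. Then $|g-\varphi|\le\delta/2+2\rho<1/3$, and (2) gives
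$$E(g)\le E(h)+\delta^2\sum_{\text{leaves }I}\frac1{|I|}+\delta D.\tag{4}$$

Let $\mathcal M$ be the family of bisected intervals whose two halves are leaves. Its members have disjoint interiors, and every bisected interval contains one of them. The reciprocal lengths of an interval $J$ and its ancestors sum to at most $2/|J|$. Therefore
$$\sum_{\text{leaves }I}\frac1{|I|}\le\frac L{T^2}+\sum_{J\text{ bisected}}\frac4{|J|}\le\frac L{T^2}+8\sum_{J\in\mathcal M}\frac1{|J|}.\tag{5}$$

For $J\in\mathcal M$ with midpoint $t$, Cauchy–Schwarz gives $\operatorname{dev}_J(\varphi-h)^2\le|J|E_J(\varphi-h)/4$, and we have $\operatorname{dev}_J(h)=|J||\Delta_t|/4$. One of these two deviations exceeds $\rho/2$. In either case, $E_J(\varphi-h)+\rho|\Delta_t|\ge\rho^2/|J|$. Summing over $J$ gives
$$\rho^2\sum_{J\in\mathcal M}\frac1{|J|}\le E(\varphi-h)+\rho D.\tag{6}$$
Insert (5) and (6) into (4). Since $8\delta^2\le\rho^2$ and $\delta\le\rho$, comparison with (3) proves the lemma. □

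**Proof of Theorem 5.1(i)**

*Density.* The number of $z\in\mathbb Z^K$ with $\|z\|_1\le M$ is at most $2^K\binom{K+\lfloor M\rfloor}{K}\le(2e(1+M/K))^K$. In (1) we have $M\le4160K/\sqrt\eta$, and there are $4T\le8\sqrt{K/\eta}$ values of $j$. Each pair $(z,j)$ contributes one translate of $\delta\mathbb Z^K$. This gives the density bound.

*A nearby curve.* Parametrize $f$ by arc length on $[0,l]$ and extend it by constants. Let $L$ be the least multiple of $T$ exceeding $l$. Apply Lemma A.1 to each coordinate, with its own partition, to obtain $g=(g_1,\dots,g_K)$. We claim that $g(t)\in\mathcal V_\eta$ for every $t\in\frac14\mathbb Z\cap[0,L]$.

Fix such a $t$. For each $i$, choose a leaf $I_i\ni t$ and let $b_i$ be the slope of $g_i$ on it. Suppose that $|b_i|\ge1/w$ for some $w\in(0,T]$.

- If $|I_i|\ge w$, then $g_i$ changes by at least $1$ on an interval of length $w$ containing $t$. So $f_i$ changes by at least $1/3$ there.
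- If $|I_i|<w$, then $I_i$ has a parent of length less than $2w$, on which $f_i$ deviates from its chord by more than $\rho$.

In both cases, $f_i$ has variation greater than $\rho$ on $[t-2w,t+2w]$. By the variation bound, this happens for at most $(32w)^2$ indices. Thus the $k$-th largest $|b_i|$ is at most $\max(1/T,\,32/\sqrt k)$, and
$$\|b\|_1\le K/T+64\sqrt K\le65\sqrt K.$$

If $|I_i|=T2^{-s}$, then $b_i\in(\delta2^s/T)\mathbb Z$, and the left endpoint of $I_i$ lies in $T2^{-s}\mathbb Z$. Hence $z=Tb/\delta$ is an integer vector, and $g(t)\in tb+\delta\mathbb Z^K$. We have $\|z\|_1\le2080T\sqrt K$. Writing $t=j/4$ gives $tb=\delta jz/(4T)$, and reducing $j$ modulo $4T$ proves the claim.

*The route.* Take the polygon
$$f(0),\ g(0),\ g(1/4),\ \dots,\ g(\lfloor4l\rfloor/4),\ f(l).$$
Each edge lies in a cube of radius $1/3+1/4$ about a point of $f$, and has $\ell_\infty$ length at most $11/12$. The two end edges have total length at most $\frac{11}{12}\sqrt K$. The others have total length at most
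$$\int_0^l|g'|\le\frac12\Big(l+\sum_iE(g_i)\Big)\le l+\frac{K\delta^2(l+T)}{2T^2}\le(1+\eta)l+\frac{\sqrt K}{12}.\qquad\square$$

### A.2. The lower bound

All lower bounds use one family of paths. For $\lambda\ge5$, let $\zeta_\lambda$ be the piecewise linear function equal to $0$ at even multiples of $\lambda$ and to $5$ at odd multiples. For $x\in\mathbb R^K$ and $u\in\mathbb R^{K-2}$ with $\|u\|_\infty\le1$, the *zigzag* is
$$f(t)=x+(t,\ \zeta_\lambda(t),\ tu),\qquad0\le t\le L.\tag{7}$$
Its length is $L\sqrt{1+25/\lambda^2+|u|^2}$. The *clock* of a point $p$ is $p_1-x_1$. We also use formula (7) for $t\notin[0,L]$.

**Lemma A.2.** *A point of $\mathcal C(f,1)$ with clock $t$ is within $\ell_\infty$ distance $2$ of $f(t)$. Along any segment in $\mathcal C(f,1)$, the clock changes by less than $3\lambda$, and every coordinate changes by less than $3\lambda+4$.*

*Proof.* The point is within distance $1$ of some $f(t')$, so $|t-t'|\le1$. Each coordinate of $f$ is 1-Lipschitz, which gives the first claim.

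If the clock changed by at least $3\lambda$ along a segment, it would pass three consecutive multiples of $\lambda$. An affine function would then be within $2$ of the values $0,5,0$ or $5,0,5$ at three equally spaced points, which is impossible. The last claim follows from the first two. □

**Corollary A.3.** *If every path has a route in $\mathcal V$, then every translate of $[-1,16]\times[-1,6]\times[-1,1]^{K-2}$ meets $\mathcal V$.*

*Proof.* Take $\lambda=5$, $u=0$ and $L=15$. By Lemma A.2, a route must use a subgoal, and this subgoal lies in the box translated by $x$. □

**Remark A.4.** If $N(\mathcal V)\le D^K$, then by volume some $x$ is at distance at least $\sqrt K/(10D)$ from $\mathcal V$. The zigzag just used has length less than $22$, but from this $x$ all its routes have length at least $\sqrt K/(10D)$.

**Proof of Theorem 5.1(ii)**

We show that a typical subgoal on a route can serve only a small set of directions $u$. Suppose that $\mathcal V$ has stretch $1+\eta$ with additive term $A$, and that $N(\mathcal V)\le N_0:=(10^{-5}/\sqrt\eta)^K$. Set
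$$\lambda=\frac5{\sqrt\eta},\qquad m=\Big\lceil10\log_2\frac{800}{\sqrt\eta}\Big\rceil,\qquad r_j=6\lambda\Big(\frac{600}{\sqrt\eta}\Big)^j.$$
The assumption on $K$ ensures that $r_{m+1}\le\sqrt K$ and $(2m/\eta)\,0.4^K\le1/20$. Fix $L$ so large that $A\le\eta L/10$ and the interval $J=(r_m,L-3\lambda]$ has length at least $3L/4$.

Write $\bar W$ for the last $K-2$ coordinates of a vector $W$. For $|u|\le1$, the linear map $W\mapsto\bar W-W_1u$ has norm at most $\sqrt2$. Call $W$ *$(r,u)$-aligned* if
$$W_1\ge r/2,\qquad|W|\le200r,\qquad|\bar W-W_1u|\le200\sqrt\eta\,r.$$

*Step 1: most chords of a short route are aligned.* Consider any zigzag with $|u|\le1$ and a route of length at most $(1+\eta)l+A$. Put $\sigma=\sqrt{1+|u|^2}$ and $\omega=(1,0,u)/\sigma$. The function $\operatorname{ex}(W)=|W|-\langle W,\omega\rangle$ is nonnegative and subadditive. Since $l\le(1+\eta/2)\sigma L$, its sum over the edges of the route is at most $2\eta\sigma L+A\le3\eta L$.

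For $0<t\le L-3\lambda$, let $X(t)$ be the first vertex with clock at least $t$. By Lemma A.2 its clock is less than $t+3\lambda$. Hence $X(t)\in\mathcal V$ and
$$|X(t)-f(t)|\le2\sqrt K+3\sqrt3\,\lambda\le3\sqrt K.\tag{8}$$

Fix $r=r_j$ with $1\le j\le m$, and let $W(t)=X(t)-X(t-r)$. Each edge lies between $X(t-r)$ and $X(t)$ for a set of times $t$ of measure at most $r$. So $\int_J\operatorname{ex}(W(t))\,dt\le3\eta Lr$, and $\operatorname{ex}(W)\le40\eta r$ on at least nine tenths of $J$.

At these times we have $r/2\le W_1\le2r$ and
$$\big|W-|W|\omega\big|^2=2|W|\operatorname{ex}(W)\le80\eta r|W|.$$
The first coordinate gives $|W|/\sqrt2\le2r+\sqrt{80r|W|}$, so $|W|\le200r$. Then $\big|W-|W|\omega\big|\le127\sqrt\eta\,r$. The map $W\mapsto\bar W-W_1u$ vanishes on $\omega$, so $W$ is $(r,u)$-aligned.

*Step 2: regular subgoals account for few directions.* For $v\in\mathcal V$, let $n_j(v)=\#(\mathcal V\cap B(v,\sqrt\eta\,r_j))\ge1$. Call $v$ *$j$-regular* if $n_{j+1}(v)\le2^Kn_j(v)$. Let $D_j(v)$ be the set of $u$ in the unit ball of $\mathbb R^{K-2}$ such that $v'-v$ is $(r_j,u)$-aligned for some $j$-regular $v'$. This set depends only on $\mathcal V$, $v$ and $j$. With $\mu$ the uniform probability measure on that ball, we claim that
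$$\mu(D_j(v))\le2^K(1000\sqrt\eta)^{K-2}.\tag{9}$$

Among the $j$-regular points of $B(v,200r_j)$, choose a maximal family with pairwise distances greater than $2\sqrt\eta\,r_j$. The balls of radius $\sqrt\eta\,r_j$ about its members are disjoint. They all lie within distance $600r_j=\sqrt\eta\,r_{j+1}$ of every member. Regularity of the member with the smallest $n_j$ shows that there are at most $2^K$ members.

By maximality, the $j$-regular points of $B(v,200r_j)$ split into at most $2^K$ groups of diameter at most $4\sqrt\eta\,r_j$. If two points of one group witness $u',u''\in D_j(v)$, then
$$\frac{r_j}2|u'-u''|\le(400+4\sqrt2)\sqrt\eta\,r_j.$$
So $D_j(v)$ is covered by $2^K$ balls of radius $1000\sqrt\eta$, which proves (9).

*Step 3: a random zigzag.* Draw $x$ uniformly from $[-R,R]^K$ and, independently, $u$ from $\mu$. Call $t\in J$ *bad* if either of the following holds:

- (a) $B(f(t),4\sqrt K)$ contains more than $2^{mK/10}$ subgoals.
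- (b) For some $1\le j\le m$, there is a subgoal $v\in B(f(t-r_j),4\sqrt K)$ with $u\in D_j(v)$.

Given $u$ and a time $s\in[0,L]$, a fixed subgoal lies in $B(f(s),4\sqrt K)$ with probability at most $20^K/(2R)^K$. This is possible only for subgoals of $\ell_\infty$ norm at most $R+L+4\sqrt K$. For large $R$, there are at most $2N_0(2R)^K$ of these. Markov's inequality and (9) now give, for each $t\in J$,
$$\Pr(\mathrm a)\le2\cdot20^KN_0\,2^{-mK/10}\le\frac1{20},\qquad
\Pr(\mathrm b)\le2m\cdot40^KN_0(1000\sqrt\eta)^{K-2}\le\frac1{20}.$$

Fix $(x,u)$ for which at most a tenth of $J$ is bad, and take a route as in Step 1. If $t$ is not bad, then (8) gives $n_{m+1}(X(t))\le2^{mK/10}$. Since $n_j$ is nondecreasing in $j$, the point $X(t)$ is then $j$-regular for all but at most $m/10$ indices $j\in\{1,\dots,m\}$.

Draw $(t,j)$ uniformly from $J\times\{1,\dots,m\}$. With probability at least $7/10$, the time $t$ is not bad, $X(t)$ is $j$-regular, and $X(t)-X(t-r_j)$ is $(r_j,u)$-aligned. But then $u\in D_j(X(t-r_j))$, so (b) holds by (8). This is a contradiction. □

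### A.3. Constant stretch

**Proof of Theorem 5.2**

Part (ii) follows from Corollary A.3, since the box has volume $119\cdot2^{K-2}<30\cdot2^K$.

For (i), put $a=\beta/8$, $\gamma=c\beta^2$ and $k=\lfloor\gamma K\rfloor$. For each set $\Omega$ of $k$ coordinates, take the product of the $k$-dimensional set $\mathcal V_1$ on $\Omega$ with the grid of interval $2(1-a)$ on the other coordinates. If $k=0$, take only the grid. Let $\mathcal V$ be the union of these products. For small enough $c$,
$$N(\mathcal V)\le\binom Kk C^k\,(2-2a)^{-(K-k)}\le\Big(\frac{(2eC/\gamma)^\gamma}{2(1-a)}\Big)^K\le\Big(\frac{1+\beta}2\Big)^K.$$

Cut $f$ into at most $l/s+1$ arcs of length at most $s=a\sqrt{\gamma K}$. On each arc, at most $k$ coordinates have variation exceeding $a$. Choose $\Omega$ containing them. Freeze each other coordinate at the grid value nearest to its initial value, which stays within distance $1$ of that coordinate throughout the arc. On $\Omega$, follow the subgoals constructed in the proof of Theorem 5.1(i) for the projected arc.

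The resulting polygon lies in the cover of the arc. Its length is at most twice that of the arc, plus $\sqrt K$. Its first and last vertices lie in the cubes of radius $1$ about the ends of the arc, so consecutive polygons can be joined inside such a cube at cost at most $2\sqrt K$. The total length is at most
$$2l+3\sqrt K\,(l/s+1)+2\sqrt K\le C\beta^{-2}l+5\sqrt K.\qquad\square$$

### A.4. Lattices

The determinant of a lattice is its covolume in its linear span, and $\det\{0\}=1$. We use the following published result.

**Reverse Minkowski theorem** (Regev & Stephens-Davidowitz, 2024). *If every sublattice of a lattice $\Gamma\subset\mathbb R^d$ has determinant at least $1$, then $\sum_{y\in\Gamma}e^{-\pi\tau^2|y|^2}\le3/2$, where $\tau=10(\log d+2)$.*

**Proof of Theorem 6.1(i)**

Let $\Gamma$ be a lattice of stretch $S$. By Corollary A.3 it has full rank. Write its density as $N=1/\det\Gamma=K^{\alpha K}$. We may assume $\alpha\le1$, and Theorem 5.2(ii) gives $\alpha\ge-o(1)$. Fix an integer $m\ge1$, and put $n=K-2$ and $Q=n^{1/(2m)}$. All $o(1)$ terms refer to $K\to\infty$ and are uniform in $\Gamma$. We construct a direction along which every usable lattice step is inefficient.

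*Step 1: dense sublattices.* By Corollary A.3, the covering radius of $\Gamma$ is at most $2\sqrt K$ for large $K$. Comparing the volumes of Voronoi cells shows that a ball of radius $\sqrt K$ contains at most $15^KN$ lattice points. For any sublattice $M$, averaging shows that some unit cube in its span contains at least $1/\det M$ points of $M$. Hence $1/\det M\le15^KN$.

For $j\ge0$, let $M_j$ maximize $Q^{-j\operatorname{rank}M}/\det M$ over all sublattices $M$, including $\{0\}$. The maximum $\Phi_j\ge1$ is attained, since only finitely many sublattices have determinant below a given bound. Maximality implies $M_j=\Gamma\cap\operatorname{span}M_j$. Let $d_j$ be the rank of $M_j$, and let $P_j$ be the orthogonal projection onto its span.

We have $\Phi_{j-1}\ge Q^{d_j}\Phi_j$. Therefore $Q^{d_1+\dots+d_m}\le\Phi_0\le15^KN$, which gives
$$d_1+\dots+d_m\le(2m\alpha+o(1))\,n.\tag{10}$$

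A sublattice $M'$ of the lattice $\Gamma_j=(I-P_j)\Gamma$ has a preimage in $\Gamma$ of rank $d_j+\operatorname{rank}M'$ and determinant $\det M_j\det M'$. By maximality, $\det M'\ge Q^{-j\operatorname{rank}M'}$. The reverse Minkowski theorem thus applies to $Q^j\Gamma_j$, and yields
$$\#\{y\in\Gamma_j:|y|\le r\}\le\tfrac32\exp\big(CQ^{2j}r^2\log^2K\big).\tag{11}$$

*Step 2: a random direction.* Let $u_1,\dots,u_m$ be random vectors supported on the last $n$ coordinates, with all entries independent. Each of these entries of $u_a$ equals $\pm Q^{-a}$ with probability $Q^{2a}/(2n)$ for each sign, and is zero otherwise. Its variance is $1/n$. With $a$ ranging over $1,\dots,m$, define
$$U=\sum_au_a,\qquad Z_b=\sum_{|a-b|\le1}u_a+\sum_{a\ge b+2}P_{a-b-1}u_a\quad(0\le b\le m+1).$$
With probability $1-o(1)$, the following statements hold for all indices.

1. $\|u_a\|_1\le2Q^a$.
2. $|U|^2=m+o(1)$ and $|Z_b|^2\le3+2m\alpha+o(1)$.
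3. If $a\ge b+2$, $y\in\Gamma_{a-b-1}$ and $|y|\le Q^b$, then $|\langle y,u_a\rangle|\le Q^{-1/2}|y|$.

Statement 1 follows from Chebyshev's inequality for the size of the support.

For statement 2, each vector has the form $\sum_a\Pi_au_a$ with orthogonal projections $\Pi_a$. Its squared norm has mean $n^{-1}\sum_a\sum_{i\ge3}|\Pi_ae_i|^2$. This equals $m$ for $U$, and is at most $3+\sum_{j=1}^md_j/n$ for $Z_b$. By independence and symmetry of the entries, the variance of the squared norm is at most
$$\sum_aQ^{-2a}+\frac2{n^2}\sum_{a,a'}\|\Pi_a\Pi_{a'}\|_F^2\le\frac m{Q^2}+\frac{2m^2K}{n^2}=o(1).$$
Now apply Chebyshev's inequality and (10).

For statement 3, Hoeffding's inequality bounds the failure probability for a single $y$ by $2\exp(-Q^{2a-1}/2)$. By (11), there are at most $\frac32\exp(CQ^{2a-2}\log^2K)$ such vectors. Since $Q/\log^2K\to\infty$, a union bound suffices.

Fix an outcome satisfying all three statements.

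*Step 3: every step is inefficient.* Let $w\in\Gamma$ satisfy $\|w\|_\infty\le19$, and let $b\ge0$ be the least integer with $|w|\le Q^b$. For large $K$ we have $b\le m+1$.

If $1\le a\le b-2$, then $|w|>Q^{a+1}$, so statement 1 gives $|\langle w,u_a\rangle|\le38Q^a\le38|w|/Q$. If $a\ge b+2$, statement 3 applied to $y=(I-P_{a-b-1})w$ gives $|\langle w,u_a-P_{a-b-1}u_a\rangle|\le Q^{-1/2}|w|$. Consequently,
$$\langle w,U\rangle\le\langle w,Z_b\rangle+o(1)|w|\le\kappa|w|,\qquad\kappa=\sqrt{3+2m\alpha}+o(1).\tag{12}$$

Take the zigzag with $\lambda=5$ and $u=(Q/m)\bar U$, so that $\|u\|_\infty\le1$. By Lemma A.2, every edge of a route has $\ell_\infty$ length at most $19$. All edges except the first and last are lattice vectors. Summing (12) along a route of length at most $Sl+A$ gives
$$L|u||U|\le\kappa\Big(SL\sqrt{2+|u|^2}+A\Big)+38\|U\|_1.$$
Divide by $L$ and let $L\to\infty$. Since $|u|\to\infty$ with $K$, we obtain $S^2(3+2m\alpha)\ge m-o(1)$, that is,
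$$\alpha\ge\frac1{2S^2}-\frac3{2m}-o(1).$$
As $m$ is arbitrary, the result follows. □

**Proof of Theorem 6.1(ii)**

Put $Q=K^{1/(2m)}$ and consider the grid of interval $\delta=\eta^2/(4m^3Q)$, which has the stated density. Parametrize $f$ by arc length and split $f'=y_1+\dots+y_m$ by the size of its entries. For $a<m$, the vector $y_a(t)$ keeps the entries with absolute value in $(Q^{-a},Q^{1-a}]$, and $y_m(t)$ keeps the rest. Then
$$\|y_a\|_\infty\le Q^{1-a},\qquad\|y_a\|_1\le Q^a,\qquad\sum_a|y_a|\le\sqrt m.$$

Write $f=\sum_aF_a$ with $F_a'=y_a$, and set $\tau_a=Q^{a-1}/(4m)$. Draw $\theta$ uniformly from $[0,\delta)^K$. Let $G_a(t)$ be $F_a(\tau_a\lfloor t/\tau_a\rfloor)+\theta$, rounded down coordinatewise to $\delta\mathbb Z^K$. Then $\|G_a-F_a\|_\infty\le1/(2m)$. So $G=\sum_aG_a$ is a step function with values in the grid, within $\ell_\infty$ distance $1/2$ of $f$. Its successive values form a route, with end edges of total length at most $\sqrt K$.

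The rounding turns a scalar increment $s$ into one of the two adjacent multiples of $\delta$, with mean $s$ and second moment at most $s^2+\delta|s|$. An increment $W$ of $F_a$ over time $\tau_a$ therefore produces a jump of expected length at most
$$|W|+\sqrt{\delta\|W\|_1}\le|W|+\sqrt{\delta\tau_aQ^a}=|W|+\frac{\eta\,\tau_a}m.$$
Each $G_a$ has at most $l/\tau_a$ jumps. Hence some choice of $\theta$ gives a route of length at most $(\sqrt m+\eta)l+\sqrt K$. □

### A.5. Random subgoals

**Proof of Proposition 6.2**

Take the zigzag with $x=0$, $\lambda=5$, $u=0$ and $L=15n$, where $n=\lceil\sqrt K\rceil$. Then $Sl+2\sqrt K\le sn$ with $s=24S$. Erase the loops of a route of length at most $sn$. By Lemma A.2, it still contains at least $n$ distinct subgoals, and its first $n$ edges have total length at most $sn$.

Let $N$ be the intensity of the process. Its $n$-th factorial moment measure is $N^n$ times Lebesgue measure. We bound the indicator of $\sum_i|w_i|\le sn$ by $\exp(Kn-\frac Ks\sum_i|w_i|)$. The expected number of such chains of $n$ distinct points starting from $f(0)$ is then at most
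$$\Big(Ne^K\int_{\mathbb R^K}e^{-K|w|/s}\,dw\Big)^n=\Big(Ne^KK!\,(s/K)^K\operatorname{vol}B(0,1)\Big)^n\le\Big(N\,(CS/\sqrt K)^K\Big)^n.$$
For $N\le(c\sqrt K/S)^K$ with $c$ small enough, this is at most $2^{-K}$. □
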